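# α Theory for Black-Box Secant Methods: The Cost of the Dimension and Its Removal by a Random Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakoubsohn's α and γ theorems for the secant and Regula Falsi methods concern an integral divided difference. The operator computed from function values is the coordinatewise one, and we show that it has no universal constants. In Euclidean $\mathbb R^n$ or $\mathbb C^n$, the reciprocal of its best γ constant is $(2.2411\ldots)\log n+O(1)$. For starts along the Newton step, the best α constants of the two methods are asymptotic to $\pi/(2\log n)$ and $\pi/(4\log n)$. Reordering the variables does not restore universal constants, but a random rotation does. For a given system and nondegenerate zero, with probability at least $1-4e^{-n}$, one Haar frame gives a dimension-free γ theorem for all starting pairs at once. We apply this to path-following.

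*Key Words:* secant method; Regula Falsi; divided difference; α-theory; triangular truncation; random frame; homotopy method.

*Contents.* 0. Introduction and main results. 1. A model system. 2. Point estimates and basic lemmas. 3. γ-Theorem. 4. α-Theorem. 5. Random frames. 6. Path-following. 7. Miscellaneous.

## 0. INTRODUCTION AND MAIN RESULTS

Let $\mathbb K=\mathbb R$ or $\mathbb C$, let $n\ge2$, and let $f:\mathbb K^n\to\mathbb K^n$ be analytic. Norms are Euclidean unless otherwise stated. Where $Df(x)$ is invertible, Smale's invariants are

$$\beta(f,x)=\|Df(x)^{-1}f(x)\|,\qquad \gamma(f,x)=\sup_{k\ge2}\Big\|\frac{Df(x)^{-1}D^kf(x)}{k!}\Big\|^{1/(k-1)},\qquad \alpha=\beta\gamma .$$

Yakoubsohn [15] proved α and γ theorems, with constants valid in every Banach space, for the secant type methods built on

$$[y,x]f=\int_0^1Df(x+\tau(y-x))\,d\tau .$$

His motivation is the case where $f$ is a black box. For that case, [15, §8.3] computes the divided difference as the matrix $\Delta(y,x)f$ with columns

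$$\frac{f(p_j)-f(p_{j-1})}{y_j-x_j},\qquad p_j=(y_1,\dots,y_j,x_{j+1},\dots,x_n).$$

The column is $\partial_jf(p_j)$ if $y_j=x_j$. Both operators send $y-x$ to $f(y)-f(x)$, but they are different. For the function $x_1x_2$, the first is $\frac12(x_2+y_2,\,x_1+y_1)$ and the second is $(x_2,y_1)$.

We ask whether there is an α theory for the sequences that are actually computed:

$$x_{k+1}=x_k-(\Delta(x_k,x_{k-1})f)^{-1}f(x_k),\tag{S}$$

$$x_{k+1}=x_k-(\Delta(x_k,x_0)f)^{-1}f(x_k).\tag{RF}$$

We keep the rates of [15]. Let $i_0=i_1=1$ and $i_{k+1}=i_k+i_{k-1}$.

**DEFINITION.** Let $\zeta$ be a nondegenerate zero of $f$. A number $u>0$ is *admissible* for $(f,\zeta)$ if, whenever $\gamma(f,\zeta)\|x_i-\zeta\|\le u$ for $i=0,1$, both sequences are well defined and satisfy, for $k\ge1$,

$$\|x_k-\zeta\|\le 2^{1-i_k}\|x_1-\zeta\|\ \text{ for (S)},\qquad \|x_k-\zeta\|\le2^{1-k}\|x_1-\zeta\|\ \text{ for (RF)}.\tag{0.1}$$

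We write $u_n$ for the supremum of the numbers admissible for all $(f,\zeta)$ in dimension $n$.

With $[y,x]f$ in place of $\Delta(y,x)f$, the number $(3-\sqrt7)/2$ is always admissible [15, Theorems 0.4 and 0.5]. For $\Delta$ the answer depends on $n$.

**γ-THEOREM 0.1.** *Let $c_*=\sqrt{414+66\sqrt{33}}\big/(4\pi)=2.2411\ldots$. For all $n\ge2$,*

$$c_*\log n-4\ \le\ \frac1{u_n}\ \le\ c_*\log n+30 .$$

*The same bounds hold for each of the two methods separately.*

The first inequality comes from quadratic systems. They also show that $(3-\sqrt7)/2$ fails for every $n\ge38$.

For the α theorem we take the second starting point proposed in [15, §8.1],

$$x_1=x_0-\lambda Df(x_0)^{-1}f(x_0),\qquad0\le\lambda\le1.\tag{0.2}$$

The zero *associated* with $x_0$ is the limit of Newton's sequence from $x_0$.

**α-THEOREM 0.2.** *Let $0<\varepsilon<1$, let $n$ be large enough in terms of $\varepsilon$, and define $x_1$ by (0.2).*

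(1) *If $\alpha(f,x_0)\le(1-\varepsilon)\dfrac{\pi}{2\log n}$, then (S) is well defined and converges to the associated zero. The same holds for (RF) if $\alpha(f,x_0)\le(1-\varepsilon)\dfrac{\pi}{4\log n}$.*

(2) *There are a quadratic system and a nonempty open set of points $x_0$ with $\alpha(f,x_0)\le(1+\varepsilon)\dfrac{\pi}{2\log n}$ from which (S), with $\lambda=1$, converges to a different zero.*

(3) *There are a quadratic system and a nonempty open set of points $x_0$ with $\alpha(f,x_0)\le(1+\varepsilon)\dfrac{\pi}{4\log n}$ from which (RF), with $\lambda=1$, tends to infinity.*

The second part of the paper removes the logarithm. For an orthogonal matrix $U$ (unitary if $\mathbb K=\mathbb C$), put

$$\Delta^U(y,x)f=\big(\Delta(U^{-1}y,U^{-1}x)(f\circ U)\big)U^{-1}.$$

Using $\Delta^U$ amounts to running the same algorithm on $f\circ U$. We call this working *in the frame $U$*. The frame is drawn once, and a step needs no additional evaluations of $f$.

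**RANDOM FRAME THEOREM 0.3.** *There is an absolute constant $C\ge2$ with the following property. Fix $f$, a point $\xi$ with $Df(\xi)$ invertible, and $\omega\ge1$. Put $\gamma=\gamma(f,\xi)$, and let $U$ be Haar distributed. With probability at least $1-4e^{-\omega^2n}$,*

$$\big\|Df(\xi)^{-1}\big(\Delta^U(y,x)f-\Delta^U(\tilde y,\tilde x)f\big)\big\|\le C\omega\gamma\,\big(\|x-\tilde x\|+\|y-\tilde y\|\big)$$

*for all $x,y,\tilde x,\tilde y$ within distance $1/(8\gamma)$ of $\xi$. On this event, if $f(\xi)=0$, the number $1/(4C\omega)$ is admissible for $(f,\xi)$ in the frame $U$.*

The starting points may therefore depend on $U$. For polynomial systems, one frame serves the whole space.

**COROLLARY 0.1.** *There is an absolute constant $c>0$ such that each of the following holds with probability at least $1-4e^{-n}$.*

(1) *Fix $f$ and $x_0$ with $\alpha(f,x_0)\le c$. For every $x_1$ with $\|x_1-x_0\|\le\beta(f,x_0)$, both sequences in the frame $U$ converge to the associated zero at the rates (0.1).*

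(2) *Fix a polynomial system $f$ of degree at most $d$. The conclusion of (1) holds simultaneously at all points $x_0$ with $\alpha(f,x_0)\le c/\sqrt{1+\log d}$.*

Next let $h_t$, $0\le t\le1$, be a $C^1$ homotopy of analytic systems with a $C^1$ path of nondegenerate zeros $\zeta_t$. Put

$$\gamma(h)=\sup_t\gamma(h_t,\zeta_t),\qquad C(h)=\sup_t\|Dh_t(\zeta_t)^{-1}\|,\qquad L(h)=\int_0^1\|\dot h_t(\zeta_t)\|\,dt .$$

Assume that their product is positive and finite, and let $N$ be its ceiling. Given $0=t_0<\dots<t_k=1$, the black-box version of method (H1) of [15] is

$$z_{i+1}=z_i-(\Delta(z_i,z_{i-1})h_{t_{i+1}})^{-1}h_{t_{i+1}}(z_i).$$

We say that it *tracks the path with precision $\varepsilon$* if the inequality $\gamma(h)\|z_i-\zeta_{t_i}\|\le\varepsilon$ holds for all $i$ whenever it holds for $i=0,1$.

**THEOREM 0.4.** *In the standard frame, some subdivision with $k=O(N\log n)$ tracks the path. In a Haar frame, some subdivision chosen independently of the frame, with*

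$$k=O\Big(N\sqrt{1+\tfrac1n\log N}\Big),$$

*tracks it with probability at least $1-e^{-n}$. In both cases the precision is $\varepsilon\le1/24$ with $\varepsilon\asymp N/k$, and the implied constants are absolute.*

In particular, $O(N)$ steps suffice in a random frame when $N\le e^n$. Finally we examine three other remedies.

**THEOREM 0.5.** *As $n\to\infty$, the following hold.*

(1) *Use the $\ell^p$ norm throughout, including in $\gamma$. Then $u_n$ stays bounded below if $1\le p<2$, and $u_n\asymp1/\log n$ if $2\le p\le\infty$.*

(2) *For the operator $\frac12(\Delta(y,x)+\Delta(x,y))$ and the Euclidean norm, $u_n\asymp1/\sqrt{\log n}$.*

(3) *There is a quadratic system in $n$ variables with a zero at which every admissible number is $O(1/\log\log n)$, in whichever order the variables are taken.*

*Earlier work.* Convergence theorems for secant methods in the line of Schmidt [12], such as [1, 11], take Lipschitz bounds for the divided difference as hypotheses. They do not determine how these bounds depend on $n$ when $\gamma$ is given. Grau-Sánchez, Noguera and Amat [4] observed that $\Delta$ differs from the integral operator, showed that this can lower the order of higher-order methods, and proposed symmetrization as a remedy.

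Our logarithm is that of triangular truncation [6], and Lemma 2.1 rests on the circulant decomposition of Mathias [7]. Related logarithms occur in Oswald's analysis of SOR [9] and in the analysis of cyclic coordinate descent by Cheung and Cole [3]. For a single Hermitian matrix, a suitable ordering removes the logarithm, by a result of Kashin [10, Theorem 3]. Theorem 0.5(3) shows that this fails for quadratic systems. We know of no earlier sharp constants for (S) and (RF) in terms of $n$, and of no earlier form of Theorem 0.3.

The lower bounds concern these operators. They do not apply to every derivative-free method, since difference quotients with very small increments approximate $[y,x]f$ arbitrarily well. We have not optimized $C$, so the gain from a random frame is asymptotic in $n$.

## 1. A MODEL SYSTEM

Write $v=y-x$, and let $w_j(\tau)=p_{j-1}+\tau v_je_j$, $0\le\tau\le1$, be the $j$th edge of the staircase from $x$ to $y$. Then

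$$(\Delta(y,x)f)\,h=\sum_{j=1}^nh_j\int_0^1Df(w_j(\tau))\,e_j\,d\tau,\tag{1.1}$$

$$w_j(\tau)=\frac{x+y}2+\frac12\sum_{i}\big(\operatorname{sgn}(j-i)+(2\tau-1)\delta_{ij}\big)v_ie_i.\tag{1.2}$$

If $f(x)=B(x,x)$ with $B$ symmetric and bilinear, it follows that

$$(\Delta(y,x)f-[y,x]f)\,h=T_B(v,h):=\sum_{i,j}\operatorname{sgn}(j-i)\,v_ih_j\,B(e_i,e_j).\tag{1.3}$$

Let $m\ge2$, and order the coordinates of $\mathbb K^{2m}$ as $x=(a_1,b_1,\dots,a_m,b_m)$. Let $H_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $H_{ii}=0$. Hilbert's inequality gives $\|H\|\le1$. Hence the symmetric form

$$Q(x,x')=a^THb'+a'^THb$$

has norm at most 1. Put $q(x)=Q(x,x)$ and

$$\kappa=\kappa_m=\frac1m\sum_{i,j}|H_{ij}|=\frac2\pi\sum_{d=2}^m\frac1d .$$

Let $V$ be the plane of vectors with all $a_i=s/\sqrt m$ and all $b_i=t/\sqrt m$. We denote such a vector by $(s,t)$ and put $e=(0,1)$. The coordinates extend to the linear forms $s=m^{-1/2}\sum a_i$ and $t=m^{-1/2}\sum b_i$.

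**PROPOSITION 1.1.** *Let $\psi=\sigma s^2+\sigma't^2$ with $\sigma,\sigma'$ real, and let $f(x)=x+(q(x)+\psi(x))e$. For $x,y,h\in V$ we have $q(x)=0$, $(\Delta(y,x)q)h=\kappa\det(y-x,h)$, and*

$$(\Delta(y,x)f)\,h=h+\Big(D\psi\big(\tfrac{x+y}2\big)h+\kappa\det(y-x,h)\Big)e.\tag{1.4}$$

*For all $x,y\in\mathbb K^{2m}$, the vector $e$ is an eigenvector of $\Delta(y,x)f$, and this matrix is invertible exactly when the corresponding eigenvalue is nonzero.*

*Proof.* Since $H$ is antisymmetric, $Q$ vanishes on $V\times V$. Let $v=(s,t)$ and $h=(s',t')$. In $T_Q(v,h)$, the pairs $(a_i,b_j)$ contribute

$$\frac{st'}m\sum_{i,j}\operatorname{sgn}(j-i)H_{ij}=\kappa st',$$

and the pairs $(b_i,a_j)$ contribute $-\kappa ts'$. For the forms $s^2$ and $t^2$, the sum (1.3) is a multiple of $\sum_{i,j}\operatorname{sgn}(j-i)=0$. This proves the formulas. The last assertion holds because $\Delta(y,x)f-I$ has its range in $\mathbb Ke$. ∎

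When $\psi=0$, the system is the identity on $V$, and the integral method started in $V$ finds the zero in one step. The staircase leaves $V$ and picks up the term $\kappa\det$, where $\kappa\sim\frac2\pi\log m$.

To use an example in a higher dimension, we append coordinates on which $f$ is the identity.

## 2. POINT ESTIMATES AND BASIC LEMMAS

Call $f$ *normalized* if $f(0)=0$, $Df(0)=I$, and the maps $B_k=D^kf(0)/k!$ have norm at most 1. If $\gamma=\gamma(f,\xi)>0$, then

$$x\longmapsto\gamma\,Df(\xi)^{-1}\big(f(\xi+x/\gamma)-f(\xi)\big)$$

is normalized. This change respects staircases in every frame. If $\xi$ is a zero, it also respects the sequences (S) and (RF). The case $\gamma=0$ is trivial, since $f$ is then affine.

For normalized $f$ and $\|w\|<1$,

$$\|D^2f(w)\|\le\frac2{(1-\|w\|)^3},\qquad\|D^3f(w)\|\le\frac6{(1-\|w\|)^4}.\tag{2.1}$$

The staircase and the segment $[x,y]$ lie in the convex box $\{w:w_i\in[x_i,y_i]\}$. On this box $|w_i|\le\max(|x_i|,|y_i|)$. Put

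$$\Lambda_n=\frac2\pi(\log n+2).$$

**LEMMA 2.1.** *Let $\theta_k=(2k-1)\pi/n$ and $c_k=\frac1n\cot(\theta_k/2)$ for $1\le k\le n$. For integers $|d|<n$,*

$$\operatorname{sgn}d=\sum_kc_k\sin d\theta_k,\qquad\delta_{d0}=\frac1n\sum_k\cos d\theta_k,\qquad\sum_k|c_k|\le\Lambda_n.$$

*Consequently $\|T_B(v,h)\|\le\Lambda_n\|B\|\,\|v\|\,\|h\|$.*

*Proof.* The second identity is a geometric sum. The first follows from it, because for $d\ge1$

$$\cot(\theta/2)\sin d\theta=1+2\sum_{0<l<d}\cos l\theta+\cos d\theta .$$

By symmetry and $\cot x\le1/x$, we have $\sum|c_k|\le\frac4\pi\sum_{k\le n/2}\frac1{2k-1}\le\Lambda_n$.

Let $C_k$ and $S_k$ be the diagonal matrices with entries $\cos j\theta_k$ and $\sin j\theta_k$. Then

$$T_B(v,h)=\sum_kc_k\big(B(C_kv,S_kh)-B(S_kv,C_kh)\big).$$

By Cauchy–Schwarz, $\|C_kv\|\|S_kh\|+\|S_kv\|\|C_kh\|\le\|v\|\|h\|$. ∎

The next lemma is the Love–Young inequality [16], with Young's proof. We write $h_I$ for the restriction of $h$ to a set $I$ of indices.

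**LEMMA 2.2.** *Use the $\ell^p$ norm, $1\le p\le2$. Let $A_0,\dots,A_n$ be linear maps and $\mu$ a vector such that $\|A_j-A_i\|\le\|\mu_{(i,j]}\|$ for $i<j$. Then*

$$\Big\|\sum_{j=1}^nh_j(A_{j-1}-A_0)e_j\Big\|\le\|\mu\|\,\|h\|\sum_{k=1}^{n-1}k^{-2/p}.$$

*Proof.* To a partition of $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_{k+1}$, attach the sum $\sum_l(A_{\min I_l-1}-A_0)h_{I_l}$. Singletons give the sum in the statement, and a single interval gives 0.

Merging $I_l$ with $I_{l+1}$ changes the sum by at most $\|\mu_{I_l}\|\|h_{I_{l+1}}\|$. By Cauchy–Schwarz,

$$\sum_{l\le k}\big(\|\mu_{I_l}\|\|h_{I_{l+1}}\|\big)^{p/2}\le(\|\mu\|\|h\|)^{p/2}.$$

Hence some merge costs at most $k^{-2/p}\|\mu\|\|h\|$. Perform such a merge for $k=n-1,\dots,1$. ∎

**LEMMA 2.3.** *Let $f$ be normalized and $\|x\|,\|y\|\le u\le1/10$. Then*

$$\Delta(y,x)f-[y,x]f=T_{B_2}(v,\cdot)+R,\qquad\|R\|\le19u\Lambda_n\|v\| .$$

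*In particular, $\|\Delta(y,x)f-[y,x]f\|\le(1+19u)\Lambda_n\|v\|$.*

*Proof.* Let $g(x)=f(x)-x-B_2(x,x)$, so that $R=\Delta(y,x)g-[y,x]g$. On the box we have $\|w\|\le\sqrt2u$, whence

$$\|D^2g(w)\|\le2(1-\sqrt2u)^{-3}-2\le12u .$$

Let $\|h\|\le1$. In formula (1.1) for $g$, replacing $w_j(\tau)$ by $p_{j-1}$ costs at most $6u\sum|v_j||h_j|\le6u\|v\|$. By Lemma 2.2, replacing $p_{j-1}$ by $x$ then costs at most $12u(1+\log n)\|v\|$. Also $\|[y,x]g-Dg(x)\|\le6u\|v\|$. The total is $6\pi u\Lambda_n\|v\|$. The last assertion follows from Lemma 2.1. ∎

We shall also need the derivative of $\Delta$ with respect to its two points. Primes refer to the staircase from $x'$ to $y'$.

**LEMMA 2.4.** *Let $f$ be normalized for the $\ell^p$ norm. Suppose $\|x\|,\|y\|\le1/8$, $\|x'\|+\|y'\|\le1$ and $\|h\|\le1$. The derivative of $(\Delta(y,x)f)h$ in the direction $(y',x')$ is*

$$\sum_jh_j\int_0^1D^2f(w_j(\tau))\big(w_j'(\tau),e_j\big)\,d\tau.\tag{2.2}$$

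*Suppose $p\le2$, and put $A_j=D^2f(p_j)(p_j',\cdot)$ and $\mu_j=96|v_j|+16|v_j'|$. Then*

$$\|A_0\|\le16,\qquad\|\mu\|\le40,\qquad\|A_j-A_i\|\le2\|\mu_{(i,j]}\| .$$

*Moreover, (2.2) is within distance 20 of $\sum_jh_jA_{j^*}e_j$, for any choice of indices $j^*\in\{j-1,j\}$.*

*Proof.* Differentiate (1.1) to get (2.2). By (2.1), $\|D^2f\|\le16$ and $\|D^3f\|\le96$ on the ball of radius $1/2$. Since $\|w_j'(\tau)\|\le1$, the three bounds follow.

The $j$th integrand is within $\tau\mu_j$ of $A_{j-1}e_j$ and within $(1-\tau)\mu_j$ of $A_je_j$. Finally $\frac12\sum\mu_j|h_j|\le20$, because $p\le2$. ∎

## 3. γ-THEOREM

In the next three statements $f$ is normalized, and $G(y,x)$ is any family of linear maps with $G(y,x)(y-x)=f(y)-f(x)$. One step produces

$$z=y-G(y,x)^{-1}f(y).$$

**LEMMA 3.1.** *Suppose that for all $\|x\|,\|y\|\le u$, the point $z$ is defined and $\|z\|\le\|x\|\|y\|/(2u)$. Then $u$ is admissible for the methods built on $G$.*

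*Proof.* The iterates stay in the ball. For (RF), each step at least halves the norm. For (S), induction gives $\|x_k\|/(2u)\le2^{-i_k}$. Hence $\|x_{k+1}\|\le2^{-i_{k-1}}\|x_k\|$, and we conclude with $i_0+\dots+i_{k-2}=i_k-1$. ∎

**LEMMA 3.2.** *In any norm, suppose that $G(0,0)=I$ and that $G$ is $K$-Lipschitz in each argument on the ball of radius $u=1/(4K)$. Then $u$ is admissible.*

*Proof.* We have $\|G(y,x)-I\|\le1/2$ and $G(y,x)z=(G(y,x)-G(y,0))y$. Thus $\|z\|\le2K\|x\|\|y\|$, and Lemma 3.1 applies. ∎

The sharp constant needs a finer estimate, which uses the angle between the two points. Put

$$M=2\max_\theta(\sin2\theta+\sin\theta)=\tfrac18\sqrt{414+66\sqrt{33}}=3.5203\ldots$$

The maximum is attained at the acute angle $\theta_*$ with $\cos\theta_*=(\sqrt{33}-1)/8$. Note that $c_*=2M/\pi$.

**PROPOSITION 3.1.** *Let $\|x\|,\|y\|\le u\le1/10$, and suppose $\|G(y,x)-[y,x]f\|\le\Lambda\|y-x\|$. Let $\phi\in[0,\pi]$ be the angle between $x$ and $y$ as real vectors, with $\phi=0$ if one of them vanishes.*

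(1) *If the denominator below is positive, then $z$ is defined and*

$$\|z\|\le\frac{(\frac32+\Lambda\sin\phi)\,\|x\|\,\|y\|}{1-3u-\Lambda\|y-x\|}.\tag{3.1}$$

(2) *If $u(6+M\Lambda)\le1$, then $z$ is defined and $\|z\|\le\|x\|\|y\|/(2u)$.*

*Proof.* By (2.1), $\|D^2f\|\le3$ on the ball. Hence $\|[y,x]f-I\|\le3u$ and $\|[y,x]f-[y,0]f\|\le\frac32\|x\|$.

Let $E=G(y,x)-[y,x]f$. Since $Ev=0$,

$$\|Ey\|\le\Lambda\|v\|\operatorname{dist}(y,\mathbb Rv)=\Lambda\|x\|\|y\|\sin\phi .$$

Part (1) now follows from the Neumann series and the identity

$$G(y,x)z=([y,x]f-[y,0]f)y+Ey .$$

For fixed $\phi$, the distance $\|y-x\|$ is a convex function of $(\|x\|,\|y\|)\in[0,u]^2$. It is therefore at most $u\max(1,2\sin(\phi/2))$. Since $M\ge3$, we obtain

$$2u\sin\phi+\|y-x\|\le Mu .$$

Under the hypothesis of (2), the denominator in (3.1) is thus at least $2u(\frac32+\Lambda\sin\phi)$. ∎

*Proof of γ-Theorem 0.1.* Put $u=1/(M\Lambda_n+25)$ and $\Lambda=(1+19u)\Lambda_n$. Since $M\Lambda_nu\le1$,

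$$u(6+M\Lambda)\le u(6+M\Lambda_n+19)=1 .$$

By Lemma 2.3, Proposition 3.1 and Lemma 3.1, $u$ is admissible. Moreover $1/u=c_*\log n+2c_*+25<c_*\log n+30$.

For the other inequality we may assume $n\ge4$. Take the model system with $m=\lfloor n/2\rfloor$ and $\psi=0$, so that $\gamma(f,0)\le1$. Start in $V$ from

$$x_0=r(\sin\theta_*,\cos\theta_*),\qquad x_1=r(-\sin\theta_*,\cos\theta_*).$$

By (1.4), the restriction of $\Delta(x_1,x_0)f$ to $V$ is $\operatorname{diag}(1,\,1-2\kappa r\sin\theta_*)$. Both methods therefore give

$$x_2=-\frac{\kappa r^2\sin2\theta_*}{1-2\kappa r\sin\theta_*}\,e .$$

If $r$ is slightly larger than $1/(M\kappa)$, the denominator is positive and $\|x_2\|>\|x_1\|/2$. This contradicts (0.1). Hence

$$\frac1{u_n}\ge M\kappa_m\ge c_*\Big(\log\frac n2-1\Big)\ge c_*\log n-4 .\qquad∎$$

For $m=19$ we get $M\kappa_m>5.7>2/(3-\sqrt7)$, which proves the remark about $n\ge38$.

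## 4. α-THEOREM

We use three standard facts about Newton's map $N_f$; see [2, Chapter 8], [5] and [13]. If $\alpha=\alpha(f,x_0)$ is below an absolute constant, then $x_0$ has a nondegenerate associated zero $\zeta$, and

$$\|x_0-\zeta\|\le(1+O(\alpha))\beta(f,x_0),\qquad\gamma(f,\zeta)\le(1+O(\alpha))\gamma(f,x_0),\tag{4.1}$$

$$\|N_f(x_0)-\zeta\|=O\big(\gamma(f,\zeta)\|x_0-\zeta\|^2\big).\tag{4.2}$$

The implied constants are absolute.

*Proof of α-Theorem 0.2.* (1) Normalize at $\zeta$ and put $r=\|x_0\|$. We may assume $r>0$. Let $\theta=1-\varepsilon$ for (S), and $\theta=(1-\varepsilon)/2$ for (RF). Below, implied constants depend only on $\varepsilon$, and $o(1)$ is uniform in $f$, $x_0$ and $\lambda$.

We apply (3.1) with $u=r$ and $\Lambda=(1+19r)\Lambda_n$. By (4.1), $r=O(1/\log n)$ and $\Lambda r\le\theta+o(1)$.

By (4.2), $x_1=(1-\lambda)x_0+\lambda N_f(x_0)=(1-\lambda)x_0+O(r^2)$. Therefore

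$$\|x_1\|\le r,\qquad\|x_1-x_0\|\le r+O(r^2),\qquad\|x_0\|\|x_1\|\sin\phi=O(r^3).$$

The denominator in (3.1) is at least $\varepsilon/2$, so $\|x_2\|=O(r^2)$.

Now let $\|x\|\le r$ and $\|y\|=O(r^2)$. Then (3.1) shows that the step is defined and that

$$\|z\|\le\frac{\theta+o(1)}{1-\theta-o(1)}\,\|y\| .$$

For (RF) this factor is less than 1, and convergence follows by induction. For (S) we get $\|x_2\|,\|x_3\|=O(1/\log^2n)$. Theorem 0.1 then applies to the pair $(x_2,x_3)$.

For (2) and (3), take the model system with $m=\lfloor n/2\rfloor$, $\sigma=1/\kappa$ and $\sigma'\in\{-\sigma,0\}$. Let $x_0=(r,0)$ with $0<r\le1/\kappa$. Then $Df(x_0)e=e$, so $\gamma(f,x_0)\le1+\sigma$. Newton's step gives $x_1=t_1e$ with $t_1=\sigma r^2$. Thus

$$\alpha(f,x_0)\le(1+o(1))\,r,\qquad\frac1\kappa\sim\frac\pi{2\log n}.$$

(2) Take $\sigma'=-\sigma$ and $r=1/\kappa$. The zeros of $f$ are $0$ and $\kappa e$, and both are nondegenerate. By (4.1), the zero associated with $x_0$, or with any nearby point, is $0$. Formula (1.4) gives

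$$(\Delta(x_1,x_0)f)e=(1-\sigma t_1-\kappa r)e=-\sigma t_1e,\qquad f(x_1)=t_1(1-\sigma t_1)e .$$

Hence $x_2=\kappa e$. Also $(\Delta(x_2,x_1)f)e=-\sigma t_1e\ne0$, so $x_3$ is defined and equals $\kappa e$.

The points $x_2,x_3$ and the number $\alpha(f,x_0)$ depend continuously on $x_0\in\mathbb K^n$. By Theorem 0.1 at the zero $\kappa e$, the sequence converges to $\kappa e$ for all nearby $x_0$.

(3) Take $\sigma'=0$ and $\kappa r=\frac12+\frac\varepsilon4$. Then $f(te)=te$, and $(\Delta(te,x_0)f)e=(1-\kappa r)e$ for every $t$. Therefore

$$x_{k+1}=-\frac{\kappa r}{1-\kappa r}\,x_k\qquad(k\ge1),$$

and the multiplier has modulus greater than 1.

This persists for nearby $x_0\in\mathbb K^n$. Indeed, the Newton iterate $x_1$ is still a nonzero multiple of $e$. The eigenvalue of $\Delta(te,x_0)f$ on $e$ is still independent of $t$, because $\Delta(y,x)f-I$ is linear in $(y,x)$ and $(\Delta(te,0)f)e=e$. This eigenvalue is continuous in $x_0$. ∎

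## 5. RANDOM FRAMES

In a random frame, (2.2) is essentially a discrete stochastic integral along the staircase. The integrand on the $j$th edge is determined by the earlier directions, and the $j$th direction is conditionally uniform. Each fixed choice of parameters then has tails of order $e^{-c\omega^2n}$, and there are only $O(n)$ parameters.

We use Dudley's inequality in the following form [14, Theorem 8.1.6]. Let $(Z_\nu)$ be a process with continuous paths on a compact metric space $(\mathcal T,d)$, with covering numbers $\mathcal N(\epsilon)$. Suppose that

$$\mathbb E\exp\big(s(Z_\nu-Z_{\tilde\nu})\big)\le\exp\big(s^2\sigma^2d(\nu,\tilde\nu)^2\big)\qquad(s\in\mathbb R).$$

Then, for $a\ge0$, with probability at least $1-2e^{-a^2}$,

$$\sup_{\nu,\tilde\nu}|Z_\nu-Z_{\tilde\nu}|\le C_0\sigma\Big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+a\operatorname{diam}\mathcal T\Big),\tag{5.1}$$

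where $C_0$ is absolute.

Let $U_1,\dots,U_n$ be the columns of $U$.

**PROPOSITION 5.1.** *Let $f$ be normalized and $\omega\ge1$. With probability at least $1-2e^{-\omega^2n}$,*

$$\Big\|\sum_{j\le\lceil n/2\rceil}h_j\,D^2f\Big(x+\sum_{i<j}v_iU_i\Big)\Big(x'+\sum_{i<j}v_i'U_i,\ U_j\Big)\Big\|\le C_1\omega$$

*for all $\|x\|\le1/8$, $\|v\|\le1/4$ and $\|x'\|,\|v'\|,\|h\|\le1$. The constant $C_1$ is absolute.*

*Proof.* Let $\mathcal T$ be the set of $\nu=(x,v,x',v',h,\varphi)$ satisfying these bounds and $\|\varphi\|\le1$. Let $d$ be the largest of the six Euclidean distances. Neither $\mathcal T$ nor $d$ depends on $U$.

Let $Z_\nu$ be the real part of the inner product of the displayed sum with $\varphi$. Then

$$Z_\nu=\sum_{j\le\lceil n/2\rceil}\ell_{j,\nu}(U_j),$$

where $\ell_{j,\nu}$ is a real linear functional determined by $\nu$ and $U_1,\dots,U_{j-1}$.

The points where $D^2f$ is evaluated have norm at most $3/8$, and its first argument has norm at most 2. Using $\|D^2f\|\le16$ and $\|D^3f\|\le96$, we find $\|\ell_{j,\nu}-\ell_{j,\tilde\nu}\|\le b_j$, where

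$$b_j=32|h_j-\tilde h_j|+|h_j|\Big(32\|\varphi-\tilde\varphi\|+192\big(\|x-\tilde x\|+\|v-\tilde v\|\big)+16\big(\|x'-\tilde x'\|+\|v'-\tilde v'\|\big)\Big).$$

The numbers $b_j$ are deterministic, and $(\sum b_j^2)^{1/2}\le480\,d(\nu,\tilde\nu)$.

Given $U_1,\dots,U_{j-1}$, the vector $U_j$ is uniform on the unit sphere of their orthogonal complement. For $j\le\lceil n/2\rceil$, this complement has real dimension $D\ge n/2$. A uniform point $X$ of the unit sphere of $\mathbb R^D$ satisfies

$$\mathbb E\,e^{\ell(X)}\le e^{\|\ell\|^2/(2D)},$$

since the odd moments of $X_1$ vanish and $\mathbb EX_1^{2k}\le(2k-1)!!/D^k$. Conditioning successively gives

$$\mathbb E\exp\big(s(Z_\nu-Z_{\tilde\nu})\big)\le\exp\big(480^2s^2d(\nu,\tilde\nu)^2/n\big).$$

The set $\mathcal T$ lies in the unit ball of a normed space of real dimension at most $12n$. Hence $\mathcal N(\epsilon)\le(3/\epsilon)^{12n}$ for $\epsilon<1$, and $\mathcal N(\epsilon)=1$ for $\epsilon\ge1$. The integral in (5.1) is therefore $O(\sqrt n)$. Apply (5.1) with $\sigma=480/\sqrt n$ and $a=\omega\sqrt n$, and use $Z_0=0$. Taking the supremum over $\varphi$ gives the norm. ∎

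*Proof of Theorem 0.3.* Normalize at $\xi$. Lemma 2.4 holds in any orthonormal frame, with $e_j$ replaced by $U_j$. Here $y-x=\sum v_iU_i$ and $y'-x'=\sum v_i'U_i$.

In that lemma choose $j^*=j-1$ for $j\le\lceil n/2\rceil$, and $j^*=j$ for the remaining indices. The terms of the first kind form the sum in Proposition 5.1. Although $v$ and $v'$ now depend on $U$, that proposition covers all their values.

For the terms of the second kind, write

$$p_j=y-\sum_{i>j}v_iU_i,\qquad p_j'=y'-\sum_{i>j}v_i'U_i .$$

They form a sum of the same type, based at $y$ and $y'$, for the reversed frame $U_n,\dots,U_1$. This frame is also Haar distributed.

Thus, with probability at least $1-4e^{-\omega^2n}$, every derivative (2.2) has norm at most $20+2C_1\omega\le C\omega$, where $C=20+2C_1$. Integration along segments gives the Lipschitz estimate. Lemma 3.2 gives the last assertion. ∎

*Proof of Corollary 0.1.* If $c$ is small, (4.1) gives $\gamma(f,\zeta)\|x_i-\zeta\|\le3\alpha(f,x_0)$ for $i=0,1$. Assume also that $c\le1/(12C)$. For (1), apply Theorem 0.3 at $\zeta$ with $\omega=1$.

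For (2), Bézout's theorem allows at most $d^n$ nondegenerate zeros. Apply Theorem 0.3 at each of them with $\omega^2=1+\log d$. The total probability of failure is at most $4d^ne^{-\omega^2n}=4e^{-n}$. ∎

## 6. PATH-FOLLOWING

*Proof of Theorem 0.4.* The deterministic part of the argument is that of [15, Theorem 7.1]. Since $\dot\zeta_t=-Dh_t(\zeta_t)^{-1}\dot h_t(\zeta_t)$, the path has length at most $C(h)L(h)$.

Given $u\le1/8$, put $\varepsilon=u/3$ and cut the path into $k=\lceil3/u\rceil N$ arcs of equal length. Then $\gamma(h)\|\zeta_{t_{i+1}}-\zeta_{t_i}\|\le\varepsilon$.

Suppose that $u$ is admissible for every $(h_{t_i},\zeta_{t_i})$ with $i\ge1$. If the precision $\varepsilon$ holds at the indices $i-1$ and $i$, then

$$\gamma(h)\|z_{i-1}-\zeta_{t_{i+1}}\|\le3\varepsilon=u,\qquad\gamma(h)\|z_i-\zeta_{t_{i+1}}\|\le2\varepsilon .$$

By (0.1) with $k=2$, the next step halves the second distance. So the precision $\varepsilon$ holds at the index $i+1$.

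In the standard frame, take $u=1/(c_*\log n+30)$. In a Haar frame, take $u=1/(4C\omega)$ with $\omega^2=\omega_0^2+\frac2n\log N$, where $\omega_0\ge1$. Then $k\le13C\omega N$. Since $\omega\le e^{\omega^2n/2}$, the probability that admissibility fails at some node is at most

$$4ke^{-\omega^2n}\le52CNe^{-\omega^2n/2}=52Ce^{-\omega_0^2n/2}.$$

This is at most $e^{-n}$ when $\omega_0$ is a large enough absolute constant. ∎

## 7. MISCELLANEOUS

### 7.1. Other Norms

*Proof of Theorem 0.5(1).* Let $f$ be normalized. If $p<2$, Lemmas 2.2 and 2.4 bound (2.2) by

$$K=36+80\sum_{k\ge1}k^{-2/p}<\infty .$$

By Lemma 3.2, $u_n\ge1/(4K)$.

Now let $p\ge2$. Insert the identities of Lemma 2.1 into (1.2), and expand the sine and cosine of $(j-i)\theta_k$. For each $\tau$ this gives a finite decomposition

$$w_j(\tau)=\sum_l\chi_l(j)\,z_l,\qquad|\chi_l(j)|\le1,\qquad\sum_l\|z_l\|\le\rho:=(\Lambda_n+2)(\|x\|+\|y\|),$$

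where the vectors $z_l$ do not depend on $j$. The same holds for $w_j'(\tau)$, with the bound $\Lambda_n+2$.

In (2.2), expand $D^2f(w)=\sum_kk(k-1)B_k(w^{k-2},\cdot,\cdot)$ and use multilinearity. Each product of factors $\chi_l(j)$ can be absorbed into $h_j$ without increasing $\|h\|$. So, for $\rho\le1/2$, the norm of (2.2) is at most

$$(\Lambda_n+2)\sum_{k\ge2}k(k-1)\rho^{k-2}\le16(\Lambda_n+2).$$

Lemma 3.2 now gives $u_n\ge1/(64(\Lambda_n+2))$.

For the upper bound, let $m=\lfloor n/2\rfloor$. Let $(s,t)$ now denote the vector with $a_i=sm^{-1/p}$ and $b_i=tm^{-1/p}$, and let $e=(0,1)$. Put

$$f(x)=x+m^{2/p-1}q(x)e .$$

Since $\|x\|_2\le(2m)^{1/2-1/p}\|x\|_p$, we have $\gamma(f,0)\le2$. Formula (1.4) holds unchanged, with $\psi=0$. For $x_0=(1/\kappa,0)$ and $x_1=(0,1/\kappa)$, it gives $(\Delta(x_1,x_0)f)e=0$. Hence $u_n\le2/\kappa$. ∎

### 7.2. The Symmetrized Operator

*Proof of Theorem 0.5(2).* Exchanging $x$ and $y$ preserves $[y,x]f$ and changes the sign of $T_{B_2}(v,\cdot)$. By Lemma 2.3, Proposition 3.1 therefore applies to the symmetrized operator with $\Lambda=19u\Lambda_n$. The condition $u(6+M\Lambda)\le1$ holds for $u=1/(6+9\sqrt{\Lambda_n})$, so this number is admissible.

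For the upper bound, let $m=\lfloor(n-1)/2\rfloor$, and place a new variable $\eta$ first. Put

$$f(\eta,x)=(\eta,\ x+\eta\,q(x)e),$$

so that $\gamma(f,0)\le1$. Let $X_0$ have $\eta=0$ and $x=(r,0)\in V$. Let $X_1$ have $\eta=r$ and $x=0$.

The $x$-columns of $\Delta(X_1,X_0)f$ are computed at $\eta=r$. By Proposition 1.1, this matrix multiplies the vector $(0,e)$ by $1-\kappa r^2$. The $x$-columns of $\Delta(X_0,X_1)f$ are computed at $\eta=0$, so that matrix fixes $(0,e)$. Their average is singular when $r=\sqrt{2/\kappa}$. ∎

### 7.3. Reordering the Variables

We place many copies of the model on nearly disjoint sets of variables, so that every ordering agrees with one of them. The counting argument is the one Nešetřil and Rödl used for the ordering property [8].

*Proof of Theorem 0.5(3).* Let $m\ge2$ and $F=(2m)!$. Choose a prime $P$ with $F^3\le P\le2F^3$. Index $2mP$ variables by $\{1,\dots,2m\}\times\mathbb F_P$, and consider the $P^2$ blocks

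$$\Sigma=\{(i,ai+b):1\le i\le2m\},\qquad a,b\in\mathbb F_P .$$

Two distinct blocks share at most one variable.

Give each block an independent, uniformly random order. The probability that some order of all the variables agrees with no block is at most

$$(2mP)!\,(1-1/F)^{P^2}\le\exp\big(2mP\log(2mP)-P^2/F\big).$$

This is less than 1, because $2m\log(2mP)\le F\log(2F^4)<F^2\le P/F$. Fix block orders such that every order of the variables agrees with some block.

Let $q_\Sigma$ be the form $q$ in the variables of $\Sigma$, taken in the order of $\Sigma$, and let $Q_\Sigma$ be its bilinear form. Introduce one more variable $\eta_\Sigma$ for each block, with unit vector $e_\Sigma$. Put

$$f(x,\eta)=\big(x,\ (\eta_\Sigma+q_\Sigma(x))_\Sigma\big).$$

From $|Q(x,x')|\le\|a\|\|b'\|+\|a'\|\|b\|$ we obtain

$$|Q_\Sigma(x,x')|^2\le2\sum_{i,j\in\Sigma,\ i\ne j}|x_i|^2|x_j'|^2 .$$

Each pair of distinct variables lies in at most one block. Summing over the blocks gives $\gamma(f,0)\le\sqrt2$.

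Now take any order of all the variables, and a block $\Sigma$ that agrees with it. In the plane $V$ of this block, let $x_0=(r,0)$ and $x_1=(0,r)$, with all other variables zero. The other forms $q_{\Sigma'}$ vanish on the coordinate subspace of $\Sigma$, since $q$ has no square terms.

The matrix $G=\Delta(x_1,x_0)f$ is block triangular with identity diagonal blocks. By Proposition 1.1,

$$f(x_1)=x_1,\qquad Gx_1=x_1-\kappa r^2e_\Sigma,\qquad Ge_\Sigma=e_\Sigma .$$

Thus $x_2=-\kappa r^2e_\Sigma$, which violates (0.1) when $r>1/(2\kappa)$. Every admissible number is therefore at most $1/(\sqrt2\,\kappa_m)$.

The dimension is $2mP+P^2\le8F^6$. In dimension $n$ we can thus take $m$ of order $\log n/\log\log n$, and then $\kappa_m\sim\frac2\pi\log\log n$. ∎

For the best ordering of the worst system, Theorems 0.1 and 0.5(3) place the γ constant between the orders $1/\log n$ and $1/\log\log n$. We have not determined its exact order.
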